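# Responsibility Measures for Queries with Negation and Local Self-Joins

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the combined complexity of the signed and positive MS-Shapley measures, which Bienvenu, Figueira and Lafourcade defined for unions of conjunctive queries with negation. We show that when self-joins are local, in a sense captured by two bounded parameters, both measures reduce in polynomial time to counting the satisfying assignments of one self-join-free query. The resulting tractable classes contain those previously known for these measures, and they admit unions, unboundedly many self-joins, and unguarded negations of unbounded arity.

We then prove a converse for classes of constant-free conjunctive queries with negation that are closed under natural weakening operations. If queries of large *block width* can be constructed efficiently, the measure is #P-hard under randomized reductions. If block width is bounded, it is computable in polynomial time, under a tameness condition that holds in particular for bounded arity. We also classify the parameterized complexity of all recursively enumerable classes of constant-free unions of bounded arity.

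## 1 Introduction

A responsibility measure explains a query answer by giving a score to each fact of the database. The MS-Shapley measure [4] gives a fact the amount $1/|S|$ for every minimal support $S$ that contains it. Bienvenu, Figueira and Lafourcade [6] extended it in two ways to unions of conjunctive queries with negation (UCQ$^\neg$s). In the *signed* version, a support records both present and absent facts. In the *positive* version, it records only present facts.

Both versions are tractable in data complexity. When the query is part of the input, the algorithms of [6] require bounded generalized hypertree width and three further restrictions. The query must have a single disjunct, its self-joins must involve few terms or none, and its negated atoms must be short or guarded. Which of these restrictions reflect real obstacles?

To see why self-joins matter, consider $\exists xyz\; F(x,y)\land F(y,z)\land\neg S(x)$ on the database $\{F(a,b),F(b,b)\}$. The assignment $(a,b,b)$ uses both facts, whereas $(b,b,b)$ uses only one. Hence only the latter gives a minimal positive support. If we insert $S(b)$, the second assignment fails and the first becomes minimal. An assignment must therefore be compared with other assignments, and negated atoms take part in the comparison.

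Now consider a query that asks for an $n$-day trip:

$$q_n=\exists \bar x\bar y\ \bigwedge_{i=1}^n F_i(x_{i-1},y_i)\land F_i(y_i,x_i)\land H_i(x_i)\land\neg S_i(y_i)\land\neg N_i(x_1,\dots,x_i).$$

On day $i$ the traveller takes two flights, connects at an airport that is not on strike, and stays at a hotel. No initial part of the trip may repeat an earlier trip. All $2n+1$ variables take part in self-joins, and the negations are unguarded and of unbounded arity, so the algorithms of [6] do not apply. However, each self-join concerns a single day. We shall see that this locality makes both measures tractable for these queries.

**Related Work.** The closest results are those of [6], recalled in Theorem 2.1, which build on the algorithm of [4] for queries without negation. Section 5 discusses other related work and the origin of our techniques.

**Contributions.** Section 3 proves a reduction that applies to both measures (Theorem 3.2). It covers every class of UCQ$^\neg$s in which the *local self-join width* and the treewidth of the *loose graph* are bounded. It calls an oracle that counts the satisfying assignments of a self-join-free query, the *skeleton*. We obtain polynomial time whenever local self-join width is bounded and the skeleton meets one of three width conditions (Theorem 3.6). This contains all the MS-Shapley tractability results of [6], and it relaxes their three further restrictions simultaneously.

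Section 4 locates the limit of tractability for constant-free classes without unions that are closed under weakening (Theorem 4.1). Bounded block width gives polynomial time for tame classes. Constructibly unbounded block width gives #P-hardness under randomized reductions. Without closure assumptions, we obtain a parameterized dichotomy for recursively enumerable classes of constant-free UCQ$^\neg$s of bounded arity (Proposition 4.5).

## 2 Preliminaries

**Queries.** A database $D$ is a finite set of facts over relations of positive arity, and $\mathrm{const}(D)$ is its active domain. A CQ$^\neg$ is an existentially closed conjunction of positive atoms, negated atoms and inequalities. It must be *safe*: every variable occurs in a positive atom. A UCQ$^\neg$ is a finite union of CQ$^\neg$s over disjoint variables. We view a disjunct as a set of atoms, and atoms of different disjuncts as distinct. All complexity statements concern combined complexity.

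**Supports and Scores.** The signed database $D^\pm$ contains $+R(\bar c)$ for each fact of $D$, and $-R(\bar c)$ for each absent fact over $\mathrm{const}(D)$. A *match* of a disjunct is an assignment of its variables that satisfies it in $D$. In keeping with the definition of $D^\pm$, a disjunct is *void*, and has no match, if one of its relational atoms contains a constant outside $\mathrm{const}(D)$.

We treat the two measures together by fixing a *mode*. In the positive mode, the *visible* atoms are the positive atoms. In the signed mode, they are the positive and the negated atoms. The *image* $\mathrm{im}(h)$ of a match $h$ is the set of signed facts $h(\alpha)$ with $\alpha$ visible. The minimal positive or signed supports of [6] are exactly the inclusion-minimal images of matches in the corresponding mode.

Let $n_j(q,D,\varphi)$ be the number of minimal supports of size $j$ that contain the fact $\varphi$. The MS-Shapley score of $\varphi$ is
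$$\sum_{j\ge1} n_j(q,D,\varphi)/j .$$
We write $\mathrm{SVC}_{\mathcal C}$ for the problem of computing it given $q\in\mathcal C$, $D$ and $\varphi$. Our polynomial-time algorithms compute all the numbers $n_j$. They therefore apply to every weighted sum of minimal supports (WSMS), where $1/j$ is replaced by a polynomial-time weight function.

Two distinct visible atoms are *mergeable* if they have the same sign and a common ground instance, after renaming their variables apart. An atom is *mergeable* if it is mergeable with some other atom. The *self-join width* of a CQ$^\neg$ is the number of terms occurring in mergeable atoms. A negated atom is *guarded* if some positive atom contains all its variables.

**Theorem 2.1** ([6]). *$\mathrm{SVC}_{\mathcal C}$ is in FP in each of the following cases:*

1. *$\mathcal C$ consists of one fixed UCQ$^\neg$, in either mode;*
2. *in the signed mode, $\mathcal C$ is a class of CQ$^\neg$s of bounded generalized hypertree width, bounded self-join width and bounded arity of negated atoms;*
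3. *in the positive mode, $\mathcal C$ is a class of CQ$^\neg$s of bounded generalized hypertree width without mergeable atoms, whose negated atoms either have bounded arity or are all guarded.*

**Width Measures.** We use three widths of a CQ$^\neg$ $Q$. In these definitions, inequalities count as positive atoms.

- Its *covering width* is the least $w$ such that its Gaifman graph has a tree decomposition in which every bag is covered by $w$ positive atoms.
- Given an order, eliminate the variables from the Gaifman graph in that order, each time turning the neighbours of the eliminated variable into a clique. The order has width at most $w$ if each variable, together with its neighbours at that time, is covered by $w$ atoms. Its *signed hyperorder width* [9] is its largest width over all queries obtained from $Q$ by deleting negated atoms.
- Its *incidence treewidth* is the treewidth of the bipartite graph that links atoms to their variables.

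The following proposition collects known counting methods.

**Proposition 2.2.** *Fix $w$, and let $Q$ be a self-join-free CQ$^\neg$ without constants or inequalities. Its satisfying assignments can be counted in polynomial time if (a) it has covering width at most $w$, or (b) it is given with an order of signed hyperorder width at most $w$, or (c) it has incidence treewidth at most $w$.*

*Proof.* (a) Each negated atom is covered by $w$ positive atoms, which we find by exhaustive search. Using their join, we replace it by a positive atom on the same variables, with a relation of polynomial size. The result has generalized hypertree width at most $w$. For such queries a decomposition of width $O(w)$ is computable in polynomial time [1, 15], and assignments can then be counted in polynomial time [19].

(b) Under this hypothesis, [9, Sections 5–6] gives direct access to the ordered list of assignments in polynomial time. Binary search gives the length of the list.

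(c) We adapt the dynamic program for #SAT [21] on a nice tree decomposition of the incidence graph. At a node, consider the assignments of the bag variables and the forgotten variables that satisfy all forgotten atoms. Group them by the values of the bag variables and, for each atom in the bag, by the set of tuples of its relation that agree with the forgotten variables. Such a set is either empty or a class of a fixed partition of the relation, so there are polynomially many groups. The sets are restricted when a variable is forgotten and intersected at join nodes. When an atom is forgotten, its set and the bag values determine whether it holds. ∎

## 3 Responsibility Measures via Counting Assignments

In this section we reduce the computation of scores to counting assignments, and derive tractable classes from the reduction. Everything holds in both modes.

### 3.1 Local Self-Joins and Skeletons

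Let $q$ be a UCQ$^\neg$. We give each disjunct $p$ an auxiliary variable $u_p$, its *root*. The *scope* of an atom of $p$ consists of its variables and $u_p$.

The *cluster* $\mathrm{cl}(\alpha)$ of a mergeable atom $\alpha$ consists of $\alpha$ and all atoms of $q$ mergeable with it. Its scope is the union of their scopes. The *local self-join width* of $q$ is the maximum, over all clusters, of the size of the scope plus the number of constants in the cluster. It is $0$ if there is no cluster.

A variable is *pinned* if it occurs in a visible atom that is not mergeable. All other variables, including the roots, are *loose*. The *loose graph* $L(q)$ has the loose variables as vertices. Two of them are adjacent if they belong to the same disjunct and lie together in the scope of an atom or a cluster.

The *skeleton* $\mathrm{sk}(q)$ is the CQ$^\neg$ with the following atoms, each with its own relation name:

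- for each atom of $q$, a *copy* on its scope, which is negated exactly when the original is a negated atom;
- for each mergeable $\alpha$, a positive *cluster atom* on the scope of $\mathrm{cl}(\alpha)$ and one fresh variable $v_\alpha$;
- a positive binary atom for each edge of $L(q)$;
- a positive unary atom for each variable.

**Example 3.1.** The clusters of $q_n$ have scopes $\{x_{i-1},y_i,x_i,u\}$, where $u$ is the root. Its local self-join width is thus $4$. In the skeleton, eliminate first the variables $v_\alpha$, then the $y_i$, and then $x_n,\dots,x_0,u$. Each neighbourhood is covered by one cluster atom and the longest copy of an $N_j$ that has not been deleted. This order has signed hyperorder width at most $2$. ◁

We can now state the reduction.

**Theorem 3.2.** *For every $k$ there is a polynomial-time oracle algorithm with the following behaviour. Its input is a database $D$, a fact $\varphi$, and a UCQ$^\neg$ $q$ whose local self-join width is at most $k$ and whose loose graph has treewidth at most $k$. It computes all the numbers $n_j(q,D,\varphi)$, using an oracle that counts the satisfying assignments of $\mathrm{sk}(q)$.*

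The next two subsections prove the theorem, assuming without loss of generality that $k\ge3$. We first select one match for each minimal support by means of a dynamic program. We then store the run of that program in the values of the skeleton's variables.

### 3.2 Selecting One Match per Minimal Support

The dynamic program runs on a shallow tree. For a vertex $y$ of a rooted tree, let $W_y$ consist of $y$ and its descendants.

**Lemma 3.3.** *Let $G$ be an $n$-vertex graph of treewidth at most $k$, with a vertex $u$ adjacent to all others. For fixed $k$, one can compute in polynomial time a tree on $V(G)$ with root $u$ and depth $O(k\log n)$ such that:*

- *every edge of $G$ joins a vertex to one of its ancestors;*
- *every $W_y$ is connected in $G$, and its set $\partial y$ of neighbours outside $W_y$ has at most $3k+3$ elements.*

*Proof.* Compute a rooted tree decomposition of width at most $3k+2$ and depth $O(\log n)$ [8], and add $u$ to every bag. Let $\mathrm{top}(y)$ be the highest node whose bag contains $y$. Starting from $W=V(G)$ and $y=u$, choose $y\in W$ with $\mathrm{top}(y)$ highest, make it the root for $W$, and recurse on the components of $W\setminus\{y\}$. The first property and the connectivity of $W_y$ follow.

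The bags meeting $W_y$ form a subtree with root $\mathrm{top}(y)$. If $x\in\partial y$, then $x$ is an ancestor of $y$, so $\mathrm{top}(x)$ is at or above $\mathrm{top}(y)$. Since $x$ also shares a bag with a vertex of $W_y$, it belongs to the bag of $\mathrm{top}(y)$. This bounds $|\partial y|$. Finally, along a branch of our tree the nodes $\mathrm{top}(y)$ descend weakly, and each is repeated at most $3k+4$ times. ∎

We apply the lemma to the loose variables of each disjunct, and put $B_y=\partial y\cup\{y\}$. If $z$ is a child of $y$, then $y\in\partial z\subseteq B_y$.

Fix linear orders on the disjuncts, on the atoms, on $\mathrm{const}(D)$, and on the loose variables, with ancestors before descendants. A *rival* of a match $h$ of $p$ is a match $g$ of any disjunct with $\mathrm{im}(g)\subseteq\mathrm{im}(h)$. A rival in $p$ must send each non-mergeable visible atom to the same fact as $h$, so it agrees with $h$ on the pinned variables.

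We call $h$ *canonical* if it has no rival with a strictly smaller image, no rival in an earlier disjunct, and no rival in $p$ that is lexicographically smaller on the loose variables. Taking images is a bijection from the canonical matches to the minimal supports.

**Describing Rivals.** Fix a non-void disjunct $p$. Its *competitors* are $p$ itself and every non-void disjunct all of whose visible atoms are mergeable with atoms of $p$. Only competitors can have rivals of a match of $p$. All variables of a competitor $p'\ne p$ are loose. Such a $p'$ is *short* if some visible atom of $p$ is mergeable with no atom of $p'$. The disjunct $p$ is not short.

For each non-root loose variable $y$ of a competitor, choose a visible atom $\alpha_y$ containing $y$. It exists by safety, and it is mergeable. Let $T(y)$ be the set of terms of the atoms in $\mathrm{cl}(\alpha_y)\cap p$. Then $1\le|T(y)|\le k$, and $y\in T(y)$ if $y$ belongs to $p$. For a root $u$, put $T(u)=\{u\}$. Matches assign no value to roots.

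A *substitution* on a set of loose variables chooses $\sigma(y)\in T(y)$ for each of them. For a match $h$ of $p$, we write $h\sigma$ for the assignment $y\mapsto h(\sigma(y))$, where $h$ fixes constants and $\sigma$ fixes pinned variables. Every rival $g$ has this form, because $g(\alpha_y)=h(\beta)$ for some $\beta\in\mathrm{cl}(\alpha_y)\cap p$.

We test a substitution for a competitor $p'$ with the following *checks*. Each has value $0$ unless stated otherwise.

- **(C1)** For each mergeable $\beta\in p'$, the value is $2$ if $h\sigma(\beta)\ne h(\alpha)$ for all $\alpha\in\mathrm{cl}(\beta)\cap p$.
- **(C2)** For each mergeable $\alpha\in p$ whose cluster meets $p'$, the value is $1$ if $h(\alpha)\neq h\sigma(\beta)$ for all $\beta\in\mathrm{cl}(\alpha)\cap p'$.
- **(C3)** For each invisible $\gamma\in p'$, the value is $2$ if $h\sigma(\gamma)$ is false in $D$.

Let $\mathrm{val}(\sigma)$ be the maximum value of these checks, with $\max\emptyset=0$.

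**Lemma 3.4.** *The assignment $h\sigma$ is a rival of $h$ if and only if $\mathrm{val}(\sigma)\ne2$. In that case, its image is strictly smaller than $\mathrm{im}(h)$ if and only if $\mathrm{val}(\sigma)=1$ or $p'$ is short.*

*Proof.* A non-mergeable visible atom of $p'$ can exist only if $p'=p$, and then $h\sigma$ and $h$ agree on it. So (C1) tests whether all visible atoms are sent into $\mathrm{im}(h)$, which also makes them true. Check (C3) tests the remaining atoms.

If $p'$ is short, some fact $h(\alpha)$ is not an instance of any visible atom of $p'$, so the image is strictly smaller. Otherwise, each visible $\alpha\in p$ either has a check (C2), which tests whether $h(\alpha)$ is missed, or is a non-mergeable atom of $p'=p$, whose fact is not missed. ∎

**The Dynamic Program.** The *carrier* of a check is an atom of the skeleton: the cluster atom of $\beta$ for (C1), that of $\alpha$ for (C2), and the copy of $\gamma$ for (C3). The check depends on $\sigma$ only through the loose variables of $p'$ in its carrier. These form a clique of $L(q)$ containing $u_{p'}$, so they lie on one branch of the tree. We *attach* the check to the deepest of them, say $y$. They then all belong to $B_y$.

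Let $\mathrm{best}$ select from a nonempty subset of $\{0,1,2\}$ the value $1$ if possible, otherwise $0$ if possible, and otherwise $2$. For a substitution $\sigma$ on $B_y$, let $A_y(\sigma)$ be the best value, over all extensions of $\sigma$ to $W_y$, of the maximum of the checks attached in $W_y$. For $\sigma$ on $\partial y$, let $M_y(\sigma)$ be the best value of $A_y$ over all choices of $\sigma(y)$.

For nonempty $X,Y\subseteq\{0,1,2\}$ we have
$$\mathrm{best}\{\max(a,b):a\in X,\ b\in Y\}=\max(\mathrm{best}\,X,\mathrm{best}\,Y).$$
Indeed, both sides are $2$ exactly when $X$ or $Y$ equals $\{2\}$. Otherwise both are $1$ exactly when $1\in X\cup Y$. Choices in different subtrees are independent, so writing $f_c$ for the value of check $c$ we get

$$A_y(\sigma)=\max\big(\{f_c(\sigma):c\text{ attached to }y\}\cup\{M_z(\sigma|_{\partial z}):z\text{ a child of }y\}\big).\tag{1}$$

At a root, the table $A_y$ has a single entry.

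**Lemma 3.5.** *A match $h$ of $p$ is canonical if and only if the following hold.*

- **(A1)** *For every competitor $p'$, the entry of $A_{u_{p'}}$ is not $1$, and it is $2$ if $p'$ is short or earlier than $p$.*
- **(A2)** *For every non-root loose variable $y$ of $p$ and every $\tau\in T(y)$ with $h(\tau)<h(y)$, we have $A_y(\sigma)=2$, where $\sigma$ is the identity on $\partial y$ and $\sigma(y)=\tau$.*

*Proof.* By Lemma 3.4, (A1) says that no rival has a smaller image or belongs to an earlier disjunct.

Suppose that a rival $g$ in $p$ is lexicographically smaller than $h$, and let $y$ be the first variable on which they differ. We can write $g=h\sigma$ with $\sigma$ the identity on the ancestors of $y$. Then $h(\sigma(y))<h(y)$ and $A_y(\sigma|_{B_y})\ne2$, so (A2) fails.

Conversely, suppose that (A2) fails at $y$. Take an extension to $W_y$ for which no check attached in $W_y$ has value $2$, and extend it by the identity elsewhere. The other checks involve no variable of $W_y$. They keep the value they have under the identity, which is $0$. We obtain a rival that differs from $h$ only on $W_y$ and is smaller at $y$, the first variable of $W_y$. ∎

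### 3.3 Counting the Selected Matches

Two difficulties arise in encoding (1). A variable need not be adjacent to its parent, so tables must be relayed along $L(q)$. Also, a negated copy can forbid only polynomially many tuples, so it cannot in general assert that a check has a prescribed value. We shall only impose upper bounds on checks, and recover equalities by inclusion–exclusion.

*Proof of Theorem 3.2.* Keep $p$ fixed, and let $m$ be its number of visible atoms. For each non-root loose variable $z$ of a competitor, choose a path $\pi_z$ in $L(q)$ that starts at $z$, stays in $W_z$, and ends at a neighbour of the parent of $z$. For integers $s,t\ge1$ we define a database for $\mathrm{sk}(q)$, whose constants we call *labels*.

**Labels.** The unary atoms allow the following labels. Each $v_\alpha$ ranges over $\{1,\dots,s\}$. Each variable of a non-competitor has a single dummy label. A pinned variable $x$ of $p$ ranges over $\mathrm{const}(D)$, and we call its label $h(x)$. The label of a loose variable $y$ of a competitor is a record containing:

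- unless $y$ is a root, a map $\eta_y:T(y)\to\mathrm{const}(D)$ that fixes constants, where we write $h(y)=\eta_y(y)$ if $y$ belongs to $p$;
- tables $\hat A_y$ and $b_y$, indexed by the substitutions on $B_y$, with entries in $\{0,1,2\}$ and $\{0,1\}$ respectively, and with $b_y\le\hat A_y$;
- for every $z$ such that $y$ lies on $\pi_z$, a table $\hat M_{z,y}$ with entries in $\{0,1,2\}$, indexed by the substitutions on $\partial z$;
- if the sum of the entries of $b_y$ is odd, a number in $\{1,\dots,t\}$.

For non-root $y$, we require that $\hat M_{y,y}$ be obtained from $\hat A_y$ by taking the best value over $\sigma(y)$. We also require the part of (A1) or (A2) that concerns $y$, read with $\hat A_y$ and $\eta_y$ in place of $A_y$ and $h$.

**Constraints.** The other atoms of the skeleton impose exactly the following conditions.

1. The copy of an atom of $p$ requires that $h$ satisfy that atom.
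2. The cluster atom of $\alpha_y$ requires that $\eta_y$ agree with $h$ on $T(y)$.
3. The binary atoms along $\pi_z$ require that consecutive variables hold the same table for $z$. The binary atom joining the last variable $y'$ of $\pi_z$ to the parent $y$ of $z$ requires $\hat M_{z,y'}(\sigma|_{\partial z})\le\hat A_y(\sigma)-b_y(\sigma)$ for all $\sigma$ on $B_y$.
4. The carrier of a check $c$ attached to $y$ requires $f_c(\sigma)\le\hat A_y(\sigma)-b_y(\sigma)$ for all $\sigma$ on $B_y$. Here $h\sigma(x)$ is read as $\eta_x(\sigma(x))$ for loose $x$.
5. The cluster atom of $\alpha$ requires $v_\alpha=1$, unless $\alpha\in p$ and $h(\alpha)=h(\beta)$ for some earlier $\beta\in\mathrm{cl}(\alpha)\cap p$.

Each condition depends only on the labels of the variables of the atom that imposes it. For a positive atom we store the permitted tuples of labels, and for a negated atom the forbidden ones.

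**Correctness.** The number of satisfying assignments is a polynomial $P(s,t)$ with integer coefficients and degree $O(|q|)$. Fix a match $h$ of $p$. Condition 2 determines all maps $\eta_y$, and condition 5 contributes the factor $s^{m-|\mathrm{im}(h)|}$.

Fix also the tables $\hat A_y$. These determine all tables $\hat M_{z,y}$. Let $\mu_y(\sigma)$ be the right-hand side of (1), computed from the tables $\hat A_z$ of the children. The inequalities in conditions 3 and 4 say exactly that
$$\mu_y(\sigma)\le\hat A_y(\sigma)-b_y(\sigma)\qquad\text{for all }y,\sigma.$$
At $t=-1$, a choice of the tables $b_y$ has weight $\prod_{y,\sigma}(-1)^{b_y(\sigma)}$. Summing over these choices gives
$$\prod_{y,\sigma}\Big([\mu_y(\sigma)\le\hat A_y(\sigma)]-[\mu_y(\sigma)\le\hat A_y(\sigma)-1]\Big)=\prod_{y,\sigma}[\mu_y(\sigma)=\hat A_y(\sigma)].$$
The restriction $b_y\le\hat A_y$ omits only vanishing terms. By induction from the leaves, the product is $1$ if $\hat A_y=A_y$ for all $y$, and $0$ otherwise. By Lemma 3.5, the true tables are allowed as labels exactly when $h$ is canonical. Hence
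$$P(s,-1)=\sum_{h\text{ a canonical match of }p}s^{\,m-|\mathrm{im}(h)|}.$$

We interpolate $P$ from oracle calls with $s,t=O(|q|)$. Summing over the non-void disjuncts $p$ gives the number of minimal supports of each size. We then repeat the computation, adding to condition 1 that $h(\alpha)\ne\varphi$ for visible $\alpha$. This counts the minimal supports that avoid $\varphi$, and subtraction gives $n_j(q,D,\varphi)$.

**Running Time.** A table has at most $k^{3k+4}$ entries. A variable lies on $\pi_z$ only if $z$ is that variable or one of its ancestors, so a label contains $O(k\log|q|)$ tables. Each variable therefore has polynomially many labels.

The scope of an atom contains at most $k+1$ loose variables, since they form a clique of $L(q)$. So, apart from the copies of the relational atoms of $p$, every atom of the skeleton has $O(k)$ variables with more than one label. Its relation can be listed in polynomial time.

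For the copy of a positive atom of $p$, a permitted tuple is determined by a fact of $D$ and the labels of the loose variables.

Finally, consider the copy of a negated atom $\gamma$ of $p$. Since $\hat A_y-b_y\ge0$, a tuple can be forbidden only if $h(\gamma)$ is false, or $h(\gamma)=\varphi$, or $h\sigma(\gamma)$ is false for some $\sigma$. In every case, the values of the pinned variables of $\gamma$ can be read off a fact of $D$ or off $\varphi$. We enumerate these values together with the labels of the loose variables, and test each resulting tuple. This takes polynomial time whatever the arity of $\gamma$. ∎

### 3.4 Computing MS-Shapley Values in Polynomial Time

Each width condition of Proposition 2.2 makes the hypothesis on the loose graph automatic.

**Theorem 3.6.** *Let $\mathcal C$ be a class of UCQ$^\neg$s of bounded local self-join width. In either mode, $\mathrm{SVC}_{\mathcal C}$ is in FP if the skeletons of its queries*

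- *(a) have bounded covering width, or*
- *(b) are given with orders of bounded signed hyperorder width, or*
- *(c) have bounded incidence treewidth.*

*Proof.* By Theorem 3.2 and Proposition 2.2, it suffices to bound the treewidth of $L(q)$. In case (c), the incidence graph of the skeleton contains a subdivision of $L(q)$.

In cases (a) and (b), the positive part of the skeleton has a tree decomposition whose bags are covered by boundedly many positive atoms. Each positive atom of the skeleton has boundedly many loose variables: it has arity at most $3$, or lies within a cluster atom, or is the copy of a non-mergeable atom, whose only loose variable is the root. Restricting the bags to the loose variables gives a bounded-width decomposition of $L(q)$. ∎

By Example 3.1, both measures are tractable for the queries $q_n$. The theorem also gives conditions that do not mention the skeleton. The second of these uses nest-set width [16], which generalizes $\beta$-acyclicity and places no bound on arity.

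**Corollary 3.7.** *Let $\mathcal C$ be a class of CQ$^\neg$s of bounded self-join width. In either mode, $\mathrm{SVC}_{\mathcal C}$ is in FP if*

1. *$\mathcal C$ has bounded generalized hypertree width, and the variables of each negated atom are covered by boundedly many positive atoms; or*
2. *$\mathcal C$ has bounded nest-set width.*

*Proof.* Let $X$ consist of the root and the variables of mergeable atoms. It has bounded size and contains all loose variables and all scopes of clusters. The local self-join width is bounded as well.

In case 1, take a generalized hypertree decomposition of $q$, and replace each negated atom in a cover by positive atoms covering it. Add $X$ to every bag, covering it with unary atoms, and attach a leaf for each cluster atom. This bounds the covering width of the skeleton.

In case 2, a nest-set elimination order of bounded width is computable in polynomial time [16]. It yields an order of bounded signed hyperorder width for $q$ [9, Section 7]. In the skeleton, eliminate the $v_\alpha$ first, then the variables outside $X$ in this order, and $X$ last. The width increases by at most $|X|$. ∎

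Case 1 contains items 2 and 3 of Theorem 2.1, since by safety a negated atom of arity $r$ is covered by $r$ positive atoms. Item 1 follows from Theorem 3.6 applied to a single query.

## 4 Limits of Tractability

We now ask how far structural conditions can go. Throughout this section, queries are constant-free and the mode is fixed.

### 4.1 Blocks and Weakenings

Let $q$ be a CQ$^\neg$. Its *blocks* are the maximal sets of visible atoms with the same relation name and sign, and the singletons consisting of one invisible atom. The clusters are exactly the blocks with at least two atoms.

The *block graph* $I(q)$ is the bipartite graph that links each block to the variables occurring in it. The *block width* of $q$ is the maximum of the treewidth of $I(q)$ and the number of atoms in a largest block.

A *weakening* of $q$ is a safe query obtained from $q$ by a sequence of the following operations:

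- deleting an atom;
- replacing one occurrence of a variable by a fresh variable;
- giving all atoms of a relational block the same fresh relation name;
- adding a positive unary atom with a fresh relation name.

In database terms, a class closed under weakening allows one to drop tables and join conditions, to rename tables, and to add unary filters. For every $w\ge1$, the queries of block width at most $w$ form such a class.

A class is *tame* if, for some $r$, every mergeable atom has arity at most $r$ and every negated atom contains at most $r$ loose variables. In the signed mode the first condition implies the second. Classes of bounded arity are tame, and so are self-join-free classes of any arity.

Following [2], we say that block width is *constructibly unbounded* in $\mathcal C$ if, given $n$ in unary, one can compute in polynomial time a query of $\mathcal C$ with block width at least $n$.

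**Theorem 4.1.** *Let $\mathcal C$ be a class of constant-free CQ$^\neg$s. The following hold in either mode.*

1. *If $\mathcal C$ is tame and has bounded block width, then $\mathrm{SVC}_{\mathcal C}$ is in FP.*
2. *If $\mathcal C$ is closed under weakening and its block width is constructibly unbounded, then $\mathrm{SVC}_{\mathcal C}$ is #P-hard under randomized polynomial-time Turing reductions.*

**Example 4.2.** Consider the CQs whose atoms are all unary and which use each relation name at most twice. Their Gaifman graphs have no edges, but their block graphs include the graph obtained from any clique by subdividing every edge once. This class is therefore hard.

Now consider the CQ$^\neg$s whose atoms are all unary and whose positive atoms have distinct relation names. In the signed mode this class is hard, because $\bigwedge_i U_i(x_i)\land\neg R(x_i)$ has a large block. In the positive mode it is tame and has block width $1$, so it is tractable. ◁

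*Proof of Theorem 4.1(1).* Clusters have boundedly many atoms of bounded arity, so the local self-join width is bounded. Every block has boundedly many loose variables: a non-mergeable visible atom has none, and the other cases follow from tameness.

Take a bounded-width tree decomposition of $I(q)$. In each bag, replace each block by the copies of its atoms, its cluster atoms with their variables $v_\alpha$, and its loose variables. The bags containing a given loose variable remain connected, because that variable already shared a bag with each of its blocks. Add the root to every bag.

The two ends of each edge of $L(q)$ now share a bag, so the binary and unary atoms of the skeleton can be placed in new leaves. The skeleton thus has bounded incidence treewidth, and Theorem 3.6(c) applies. ∎

### 4.2 Hardness of Computing MS-Shapley Values

A query is *marked* if every variable $x$ occurs in a positive unary atom $U_x(x)$ whose relation name is used nowhere else. We call the contents of $U_x$ the *list* of $x$. A match is *collision-free* if it sends the visible atoms to pairwise distinct signed facts.

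**Lemma 4.3.** *Let $\mathcal C$ be closed under weakening. The collision-free matches of a marked query of $\mathcal C$ can be counted in polynomial time with an oracle for $\mathrm{SVC}_{\mathcal C}$.*

*Proof.* An image contains exactly one $U_x$-fact for each variable $x$, and these facts determine the match. Distinct matches therefore have incomparable images, and all images are minimal supports.

Let $m$ be the number of visible atoms, and let $a_j$ count the matches with an image of size $j$. Fix a variable $x$, and add $i$ fresh unary atoms on $x$, interpreted like $U_x$. The scores of the $U_x$-facts then sum to $\sum_{j=1}^m a_j/(i+j)$. For $i=0,\dots,m-1$, these equations have the Hilbert matrix as their coefficient matrix, and it is invertible. We solve them and return $a_m$. ∎

The next lemma will let us cope with paths whose lengths we do not control. For a graph $\Lambda$ with vertex weights $t_x$, put
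$$Z_\Lambda(\bar t)=\sum_{J\text{ independent}}\ \prod_{x\notin J}t_x .$$

**Lemma 4.4.** *Let $\Lambda$ be obtained from a graph $G$ by replacing some edges by paths with at least six inner vertices. Given $G$ and these paths, the independent sets of $G$ can be counted in polynomial time with an oracle for $Z_\Lambda$. The oracle is called only with weight $1$ on $V(G)$ and positive integer weights of size $O(|V(\Lambda)|)$ elsewhere.*

*Proof.* Index rows and columns by the states "outside $J$" and "in $J$", and set
$$E=\begin{pmatrix}1&1\\1&0\end{pmatrix},\qquad K(t)=E\begin{pmatrix}t&0\\0&1\end{pmatrix}.$$
An edge contributes the matrix $E$. A path with inner weights $t_1,\dots,t_\ell$ contributes $K(t_1)\cdots K(t_\ell)E$. Direct calculation gives $K(-1)^3=\mathrm{Id}$ and $K(-2)^4=-4\,\mathrm{Id}$.

Write $\ell=3a+4b$ with $a,b\ge0$, which is possible for all $\ell\ge6$. Give the first $3a$ inner vertices weight $-1$ and the others weight $-2$. The path then contributes $(-4)^bE$. Doing this on every path makes $Z_\Lambda$ a known nonzero multiple of the number of independent sets of $G$.

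To avoid negative weights, add $s$ to every inner weight. The result is a polynomial in $s$ of degree at most $|V(\Lambda)|$. We evaluate it at $s=3,\dots,|V(\Lambda)|+3$ and interpolate its value at $0$. ∎

*Proof of Theorem 4.1(2).* We use two known results.

- Counting matchings is #P-hard for planar bipartite graphs in which the vertices on one side have degree $2$ and those on the other have degree $3$ [22].
- There is a constant $c$ such that, for every planar graph $G'$ of maximum degree $3$, a subdivision of $G'$ can be found in randomized polynomial time in any graph of treewidth at least $|V(G')|^c$. This is [2, Lemma 4.4], a consequence of [10].

Let $H$ be an instance of the first problem, and let $G$ be its line graph. The matchings of $H$ are the independent sets of $G$. The graph $G$ is planar and cubic. Its vertices are partitioned into triangles, one for each degree-$3$ vertex of $H$, and each vertex has one edge leaving its triangle. Let $G'$ be obtained by replacing every edge of $G$ by a path of $20$ edges. Construct $q\in\mathcal C$ of block width at least $n=\max(|V(H)|,|V(G')|^c)$.

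**Case 1: some block has at least $n$ atoms.** These atoms are visible. Keep one of them for each vertex $x$ on one side of $H$, and delete all other atoms of $q$. Replace every variable occurrence by a fresh variable, and mark all variables.

In the atom for $x$, let the list of the first variable consist of $x$ and its neighbours in $H$. Give every other variable the list $\{0\}$. Interpret the relation so that every instance over these lists makes its atom true.

A collision-free match chooses distinct values for the first variables. Reading the value $x$ as "unmatched", such choices are exactly the matchings of $H$. Lemma 4.3 counts them.

**Case 2: $I(q)$ has treewidth at least $n$.** Find a subdivision $\Gamma$ of $G'$ in $I(q)$. For each edge $\{x,B\}$ of $\Gamma$, *select* one occurrence of the variable $x$ in the block $B$.

Call a degree-$3$ vertex of $\Gamma$ *exclusive* if it is a block whose three selected occurrences lie in one atom, or in three different atoms. For every triangle of $G$ that has an exclusive vertex, choose one such vertex. Remove from $\Gamma$ the edges and inner vertices of the path representing the opposite side of the triangle, and unselect the corresponding occurrences.

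We now weaken $q$. Delete the atoms that have no selected occurrence, and replace every unselected occurrence by a fresh variable. Give each relational block its own relation name, and mark all variables.

Each fresh variable gets the list $\{0\}$. Each variable $x$ of $\Gamma$ gets a list consisting of $0$ and $t_x\ge1$ private constants. We say that $x$ is *on* if it takes the value $0$.

An atom contains at most three variables of $\Gamma$, so it has polynomially many instances over the lists. We decide which of these instances are true by storing the true ones for a positive block and the false ones for a negated block. Different atoms of a block share no variable. Their only common instance is thus the all-zero tuple, and they collide exactly when all their variables from $\Gamma$ are on.

A block of $\Gamma$ has two or three variables from $\Gamma$, and it is of one of three kinds.

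1. *They lie in a single atom.* Make an instance true exactly when at most one of them is on. An inequality, which necessarily has both occurrences selected, already has this effect.
2. *They lie in pairwise different atoms.* Make all instances true. There is no collision exactly when at most one of them is on.
3. *One atom contains $x,y$ and another contains $z$.* Make all instances of the second atom true. Make an instance of the first true when $x$ and $y$ are both on or both off. These choices agree on the all-zero tuple. A collision-free match gives $x$ and $y$ the same state, and does not turn both $y$ and $z$ on.

Define a graph $\Lambda$ on the variables of $\Gamma$ as follows. A block of the first two kinds makes its variables pairwise adjacent. A block of the third kind merges $x$ and $y$ into one vertex adjacent to $z$, and for such a block we take $t_x=t_y=1$. The number of collision-free matches is then $Z_\Lambda(\bar t)$.

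It remains to identify $\Lambda$. For a triangle of $G$ with a chosen exclusive vertex, the three neighbours of that vertex form a triangle of $\Lambda$. A path leads from each of them to one of the three outgoing edges. For any other triangle of $G$, each corner is a variable or a block of the third kind, and so gives one degree-$3$ vertex of $\Lambda$.

Thus $\Lambda$ is obtained from $G$ by keeping the edges of the former triangles and replacing all other edges by paths. Each such path comes from a path of $\Gamma$ with at least $20$ edges. That path has at least nine inner blocks, so the path in $\Lambda$ has at least eight inner vertices. The merged vertices represent vertices of $G$, where we only need weight $1$. Lemmas 4.3 and 4.4 now count the independent sets of $G$. ∎

### 4.3 Parameterized Complexity of Arbitrary Classes

If we allow a running time of the form $f(|q|)\cdot|D|^{O(1)}$, closure and constructibility can both be dropped. The criterion is computable but less explicit than block width. The proof applies the homomorphism-basis method of [11, 12].

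**Proposition 4.5.** *In either mode, one can compute from every constant-free UCQ$^\neg$ $q$ a number $e(q)$ with the following property. For every recursively enumerable class $\mathcal C$ of such queries with bounded arity, $\mathrm{SVC}_{\mathcal C}$ parameterized by $|q|$ is fixed-parameter tractable if $e$ is bounded on $\mathcal C$. Otherwise it is #W[1]-hard under parameterized Turing reductions.*

*Proof.* Add a relation $R'$ of the same arity for each relation $R$ of $q$. A finite structure $\mathfrak A$ over the extended schema describes a database and a set of flagged signed facts: a tuple $\bar c\in R'$ flags $+R(\bar c)$ if $\bar c\in R$, and $-R(\bar c)$ otherwise. Let $F_q(\mathfrak A)$ be the sum of the scores of the flagged facts, where a fact in no minimal support scores $0$. Computing $F_q$ is polynomial-time Turing equivalent to computing single scores.

We have $F_q(\mathfrak A)=\sum_S (\text{number of flagged facts in }S)/|S|$, where $S$ ranges over the minimal supports. Group these supports by their set $X$ of constants, which has size at most $|q|$. By safety, every match whose image lies in such a support takes its values in $X$. The contribution of $X$ therefore depends only on the substructure induced by $X$.

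So $F_q$ is a computable linear combination of counts of induced substructures. Inclusion–exclusion on absent tuples and on equalities turns it into a finite sum
$$F_q(\mathfrak A)=\sum_{\mathfrak H} c_{\mathfrak H}\hom(\mathfrak H,\mathfrak A),$$
with pairwise non-isomorphic $\mathfrak H$ and nonzero rational coefficients. Let $e(q)$ be the largest treewidth of these structures, or $0$ if there are none. If $e$ is bounded, we evaluate the sum term by term.

Otherwise, the structures $\mathfrak H$ arising from $\mathcal C$ form a recursively enumerable class of bounded arity and unbounded treewidth. Counting homomorphisms from such a class is #W[1]-hard [13]. Given $\mathfrak H$, enumerate $\mathcal C$ until a query $q$ whose sum contains $\mathfrak H$ appears. For every structure $\mathfrak X$,
$$F_q(\mathfrak A\times\mathfrak X)=\sum_{\mathfrak H'}c_{\mathfrak H'}\hom(\mathfrak H',\mathfrak A)\hom(\mathfrak H',\mathfrak X).$$
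The functions $\hom(\mathfrak H',\cdot)$ are linearly independent [18]. A search depending only on $q$ thus finds structures $\mathfrak X$ that make this linear system invertible. Solving it gives $\hom(\mathfrak H,\mathfrak A)$. ∎

## 5 Related Work on Self-Joins and Counting

WSMS measures and self-join width come from [4]. The measures were studied for ontology-mediated queries in [5], which also shows that unions can cause hardness under strong syntactic restrictions. The later paper [7] refines self-join width in order to decide whether a fact belongs to some minimal support. These versions of self-join width count terms or variables over the whole query, whereas our hypotheses allow that number to grow. The drastic Shapley value [17] and its extension to negation [20] are different measures, which we do not treat.

Relaying tables through the connected parts of a decomposition of logarithmic depth is an idea from distributed certification [14]. In our setting the tables have constant size, which gives polynomially many labels. The cancellation in Section 3.3 is what makes these labels compatible with the algorithms for long negated atoms in [9].

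Our hardness proof follows the plan of [2], which extracts a planar instance from a constructible family of large treewidth. The problem of paths of uncontrolled length was addressed for weighted matchings in [3]. Recovering counts by padding and solving a linear system, as in Lemma 4.3, is a standard technique for Shapley values [17].

## 6 Concluding Remarks

Under the locality hypotheses of Theorem 3.2, minimality costs only a polynomial overhead over counting assignments of the skeleton. Any further polynomial-time counting algorithm for these skeletons will therefore apply to both measures. The degree of the polynomial grows exponentially with $k$, and we have not tried to optimize it.

Theorem 4.1 is a dichotomy for tame, constant-free classes that are closed under weakening and whose block width is either bounded or constructibly unbounded. It does not classify classes whose block width is unbounded but not constructibly so, nor non-tame classes of bounded block width. It would also be interesting to extend it to constants and unions, and to find a structural description of the parameter $e(q)$.

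## References

1. I. Adler, G. Gottlob, M. Grohe. Hypertree width and related hypergraph invariants. *European Journal of Combinatorics*, 2007.
2. A. Amarilli, P. Bourhis, P. Senellart. Tractable lineages on treelike instances: limits and extensions. PODS 2016. arXiv:1604.02761.
3. A. Amarilli, M. Monet. Weighted counting of matchings in unbounded-treewidth graph families. MFCS 2022.
4. M. Bienvenu, D. Figueira, P. Lafourcade. Shapley revisited: tractable responsibility measures for query answers. PODS 2025. arXiv:2503.22358.
5. M. Bienvenu, D. Figueira, P. Lafourcade. Tractable responsibility measures for ontology-mediated query answering. KR 2025. arXiv:2507.23191.
6. M. Bienvenu, D. Figueira, P. Lafourcade. Responsibility measures for conjunctive queries with negation. ICDT 2026. arXiv:2601.04868.
7. M. Bienvenu, D. Figueira, P. Lafourcade. How hard is it to decide if a fact is relevant to a query? KR 2026. arXiv:2604.22422.
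8. H. L. Bodlaender, T. Hagerup. Parallel algorithms with optimal speedup for bounded treewidth. *SIAM Journal on Computing*, 1998.
9. F. Capelli, N. Carmeli, O. Irwin, S. Salvati. Direct access for conjunctive queries with negations. Journal version, 2026. arXiv:2310.15800.
10. C. Chekuri, J. Chuzhoy. Polynomial bounds for the grid-minor theorem. *Journal of the ACM*, 2016.
11. H. Chen, S. Mengel. Counting answers to existential positive queries: a complexity classification. PODS 2016.
12. R. Curticapean, H. Dell, D. Marx. Homomorphisms are a good basis for counting small subgraphs. STOC 2017.
13. V. Dalmau, P. Jonsson. The complexity of counting homomorphisms seen from the other side. *Theoretical Computer Science*, 2004.
14. P. Fraigniaud, P. Montealegre, I. Rapaport, I. Todinca. A meta-theorem for distributed certification. arXiv:2112.03195.
15. G. Gottlob, N. Leone, F. Scarcello. Hypertree decompositions and tractable queries. *Journal of Computer and System Sciences*, 2002.
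16. M. Lanzinger. Tractability beyond β-acyclicity for conjunctive queries with negation. PODS 2021. arXiv:2007.08876.
17. E. Livshits, L. Bertossi, B. Kimelfeld, M. Sebag. The Shapley value of tuples in query answering. *Logical Methods in Computer Science*, 2021.
18. L. Lovász. Operations with structures. *Acta Mathematica Academiae Scientiarum Hungaricae*, 1967.
19. R. Pichler, S. Skritek. Tractable counting of the answers to conjunctive queries. *Journal of Computer and System Sciences*, 2013.
20. A. Reshef, B. Kimelfeld, E. Livshits. The impact of negation on the complexity of the Shapley value in conjunctive queries. PODS 2020.
21. M. Samer, S. Szeider. Algorithms for propositional model counting. *Journal of Discrete Algorithms*, 2010.
22. M. Xia, P. Zhang, W. Zhao. Computational complexity of counting problems on 3-regular planar graphs. *Theoretical Computer Science*, 2007.
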